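# OVERLAP AGAINST FORGETTING: SHARP RATES FOR FEDERATED LEARNING WITH CYCLIC WINDOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated learning (FL) with cyclic-window availability, a window of $B$ among $M$ clients advances by $N_w$ clients per round. Consecutive windows overlap, so each client stays for about $h=B/N_w$ rounds out of every $\Pi=M/N_w$. We ask how well this overlap keeps FedAvg from forgetting the clients outside the window. We answer the question up to universal constants for smooth convex losses under interpolation, with $B\le M/16$. With a constant normalized step size, the worst-case average loss over $T$ rounds has order $\min\{1,\Pi^2/(\sqrt h\,T)\}$. Hence an overlap of $h$ rounds gains only a factor $\sqrt h$. Raising each arriving client's weight exponentially improves the gain to $h/\log h$, and no fixed weighting of the window does better. We determine the dependence on the step size in both cases and obtain matching linear rates under the Polyak–Łojasiewicz (PL) condition. The results allow local steps and client sampling, and require neither a balanced cyclic pattern nor bounded gradient heterogeneity.

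## 1 INTRODUCTION

Federated averaging (FedAvg) trains a shared model by averaging the local updates of participating clients (McMahan et al., 2017). In satellite networks and geographically spread populations, clients become available in a recurring order. The Cycwin-FL protocol of Anonymous (2027) models this with a window that moves around a circle of clients. Unlike the disjoint groups of Cho et al. (2023), consecutive windows may overlap.

Overlap should matter, because a client that stays in the window resists updates that would undo its fit. The analysis of Cycwin-FL does not measure this effect. It limits the step size to $1/(64LP\tau)$, where $L$ is the smoothness constant, $P$ the period and $\tau$ the number of local steps. The model then moves little during a whole cycle. Larger steps are natural: the quadratic experiment of Anonymous (2027) already exceeds this limit by a factor of 32. With large steps, the model can fit the current window while forgetting the other clients.

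We therefore ask: *by what factor can the global loss exceed the loss seen inside the window, and how much does overlap reduce this factor?* We determine the factor for uniform weights and for the best weights, and show that it governs the worst-case convergence rate.

### 1.1 Related work

Eichner et al. (2019) showed that block-cyclic data can slow down SGD. Convergence under cyclic or periodic participation was established by Wang & Ji (2022), Cho et al. (2023), Crawshaw & Liu (2024) and Anonymous (2027). These results cover non-convex objectives, with step sizes that shrink with the period.

Large steps in a cyclic order have been studied in continual learning. For $\Pi$ jointly realizable regression tasks fitted one at a time, Evron et al. (2022) proved a forgetting lower bound of order $\Pi^2/T$. Swartworth et al. (2023) gave a dimension-free last-iterate upper bound of order $\Pi^3/T$. Random orders admit rates independent of the number of tasks (Attia et al., 2025), and replaying old samples can increase forgetting on some instances (Mahdaviyeh et al., 2025). To our knowledge, no earlier bound identifies the worst-case effect of overlapping windows.

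We borrow several tools. The upper bounds use the self-bounding property of smooth nonnegative losses, as in Srebro et al. (2010). The lower bounds use slowly turning solution spaces, a classical mechanism that also underlies the examples of Evron et al. (2022). Our hard curve is written in the Faber–Schauder basis, in the manner of the Lévy–Ciesielski construction of Brownian motion (Ciesielski, 1961). Tapering a window is standard in signal processing (Harris, 1978).

### 1.2 Contributions

1. For uniform weights, we prove that overlap reduces worst-case forgetting by the square root of its length. The bounds allow step sizes up to $1/(4L\tau)$ and do not involve the period.
2. We construct quadratic problems that attain these bounds throughout this range of step sizes, for every number of local steps and every sample size.
3. We give an exponential ramp that replaces $\sqrt h$ by $h/\log h$, and prove that it is optimal among all fixed weightings, including the logarithm.

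**Notations.** The symbols $c,C$ denote positive universal constants that may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$. Norms are Euclidean, $\preceq$ is the semidefinite order, and $\log$ is the natural logarithm.

## 2 TRAINING PROTOCOL WITH A WEIGHTED CYCLIC WINDOW

### 2.1 Weighted windows

Clients are indexed modulo $M$. Client $m$ has the empirical loss $F_m$, an average of sample losses $\ell(\cdot;\xi)$, and the objective is $F=\frac1M\sum_mF_m$. Fix integers $1\le N_w\le B\le M$. In round $t\ge0$, client $tN_w+i$ occupies *position* $i\in\{0,\dots,B-1\}$ of the window. Clients thus arrive at high positions and leave at low ones.

A *taper* is a probability vector $(\omega_0,\dots,\omega_{B-1})$. Let $\pi_t(m)=\omega_i$ if client $m$ is at position $i$ in round $t$, and let $\pi_t(m)=0$ outside the window.

Each participating client starts from $w^{(t)}$ and runs $\tau$ SGD steps of size $\eta$, using fresh uniformly sampled mini-batches. This produces $w_m^{(t,\tau)}$. The server sets

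$$w^{(t+1)}=\sum_m\varrho^{(t)}_m\,w_m^{(t,\tau)},\tag{1}$$

where $\varrho^{(t)}$ is a random probability vector with mean $\pi_t$, independent of the past and of the mini-batches.

Define the *window loss* and its expected value along training by

$$f_t=\sum_m\pi_t(m)F_m,\qquad e_t=\mathbb E f_t(w^{(t)}).$$

Our bounds depend on the lap length, the dwell time and the normalized step size:

$$\Pi=\frac M{N_w},\qquad h=\frac B{N_w},\qquad s=L\eta\tau .$$

### 2.2 Comparison with Cycwin-FL

Cycwin-FL is the case of the uniform taper $\omega_i=1/B$, with $\varrho^{(t)}$ uniform on a random $S$-subset of the window. Any other taper can be implemented by weighting the full window, or by averaging $S$ independent draws from $\pi_t$.

The period $P=M/\gcd(M,N_w)$ lies between $\Pi$ and $N_w\Pi$. Neither $P$ nor the balance condition $\gcd(M,N_w)\mid B$ of Anonymous (2027) enters our results.

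## 3 CONVERGENCE ANALYSIS UNDER UNIFORM WEIGHTS

**Assumption 1 (Losses).** Every sample loss is nonnegative, convex and $L$-smooth. The set $\mathcal W^*$ of minimizers of $F$ is nonempty.

**Assumption 2 (Step size).** $0<s\le1/4$.

**Assumption 3 (Interpolation).** The minimum $F^*$ of $F$ is zero.

**Assumption 4 (PL condition).** For some $0<\mu\le L$ and all $w$, $\frac12\|\nabla F(w)\|^2\ge\mu(F(w)-F^*)$.

Let $R=\operatorname{dist}(w^{(0)},\mathcal W^*)$. Under Assumptions 1–3, Lemma A.1 gives, for every taper,

$$\sum_{t\ge0}e_t\le\frac{4LR^2}{s}.\tag{2}$$

Larger steps therefore improve the guarantee for the clients being served. Their cost to the whole population is described by the *forgetting factor*

$$\Lambda_{\rm unif}=1+\frac{(s\Pi)^2}{\sqrt{1+sh}}.\tag{3}$$

### 3.1 Upper bounds

**Theorem 3.1 (Convergence under uniform weights).** *Suppose Assumptions 1–2 hold and the taper is uniform. Let $\Lambda=\Lambda_{\rm unif}$ and $K=\lceil2\Pi\rceil$. For every $T\ge1$,*

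$$\sum_{t<T}\mathbb EF(w^{(t)})\le C\Lambda\sum_{t<T+K}e_t,\tag{4}$$

$$\frac1T\sum_{t<T}\mathbb EF(w^{(t)})\le C\Lambda\left[\frac{LR^2}{sT}+\Big(1+\frac\Pi T\Big)F^*\right].\tag{5}$$

*If Assumptions 3–4 also hold, then*

$$\mathbb E\operatorname{dist}^2(w^{(T)},\mathcal W^*)\le2R^2\exp\Big(-\frac{c\mu sT}{L\Lambda}\Big).\tag{6}$$

*Proof sketch.* We use the current model as a comparator for the next $k$ rounds. The clients already present cannot move the model far unless their loss is large. New clients have total weight at most $k/h$, so their effect can be absorbed while $sk\min\{1,k/h\}\le1/2$. This permits $k\asymp\sqrt{1+sh}/s$. Chaining these blocks over a lap compares the global loss with the window loss. See Appendix B. □

### 3.2 Matching lower bounds

**Theorem 3.2 (Lower bound under uniform weights).** *Let $B\le M/16$, let Assumption 2 hold, and let the taper be uniform. Put $\Lambda=\Lambda_{\rm unif}$. For every $R>0$ and $0<\mu\le cL$, there are quadratic losses satisfying Assumptions 1 and 3, and an initial model at distance $R$ from the minimizer $w^*$, such that $F$ is $\mu$-strongly convex and*

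$$\mathbb E\|w^{(t)}-w^*\|^2\ge R^2\exp\Big(-\frac{C\mu st}{L\Lambda}\Big)\qquad\text{for all }t\ge0.\tag{7}$$

*Proof sketch.* We make the model follow a closed curve while losing very little norm. Each client penalizes the distance to the span of the piece of curve traversed during its stay. It is thus satisfied for almost all of that stay. The difficulty is that these spans are large, yet together they must steer the model. We add detours to the curve at every dyadic scale, which forces the spans of the available clients to meet stably in a single line. See Appendices C–D. □

**Corollary 3.1 (Sharp rate).** *Let $B\le M/16$. Under Assumptions 1–3 and the uniform taper, for every $T\ge1$,*

$$\sup\ \frac1T\sum_{t<T}\mathbb EF(w^{(t)})\asymp LR^2\min\Big\{1,\frac{\Lambda_{\rm unif}}{sT}\Big\},\qquad \sup\ \frac{\sum_{t\ge0}\mathbb EF(w^{(t)})}{\sum_{t\ge0}e_t}\asymp\Lambda_{\rm unif}.\tag{8}$$

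*The suprema range over problems of any dimension with the given $L$ and $R>0$.*

*Proof.* The upper bounds follow from (4), (5) and $\mathbb EF(w^{(t)})\le LR^2/2$, which is a consequence of Lemma A.1. For the first lower bound, apply (7) with $\mu=L\min\{c,\Lambda_{\rm unif}/(sT)\}$ and use $F(w)\ge\frac\mu2\|w-w^*\|^2$. For the second, summing (7) gives $\sum_t\mathbb EF(w^{(t)})\ge c\Lambda_{\rm unif}LR^2/s$. Compare this with (2). □

For example, take $N_w=1$ and $s=1/4$. Once $T\ge M^2/\sqrt B$, the worst-case rate has order $LR^2M^2/(\sqrt B\,T)$. At $B=1$ this is the order of the lower bound of Evron et al. (2022).

## 4 CONVERGENCE BOUNDS UNDER TAPERED WEIGHTS

The square root arises because a client receives its full weight on arrival. We now let the weight grow gradually.

If $sh<16$, define the *ramp* to be the uniform taper. Otherwise, let

$$h_0=\lfloor h\rfloor,\qquad k=\Big\lfloor\frac{h_0}{4\log_2(2+sh)}\Big\rfloor .$$

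Here $k\ge1$, since $h\ge4sh\ge64$. A position $i<h_0N_w$ has *age* $a(i)=h_0-1-\lfloor i/N_w\rfloor$. The ramp is

$$\omega_i\ \propto\ \min\Big\{1,\ 2^{(a(i)-(h_0-1)/2)/k}\Big\}\quad(i<h_0N_w),\qquad\omega_i=0\quad(i\ge h_0N_w).\tag{9}$$

A client's weight doubles every $k$ rounds during the first half of its stay and is then constant. Define

$$\Lambda_{\rm ramp}=1+\frac{(s\Pi)^2\log(2+sh)}{1+sh}.\tag{10}$$

**Theorem 4.1 (Convergence under the ramp).** *For the ramp, Theorem 3.1 holds with $\Lambda=\Lambda_{\rm ramp}$.*

**Theorem 4.2 (No taper does better).** *For every taper, Theorem 3.2 holds with $\Lambda=\Lambda_{\rm ramp}$. The constants do not depend on the taper.*

*Proof sketch of Theorems 4.1 and 4.2.* The comparator argument tolerates weights that double within a block. Under (9), new clients have exponentially small weight, so longer blocks are admissible. For the lower bound, we cut the window into $O(\log(2+sh))$ bins. On each side, some bin has substantial weight and dominates the bins beyond it geometrically. We use these two bins as the effective edges of the window. See Appendices B and D. □

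Consequently, (8) holds for the ramp with $\Lambda_{\rm ramp}$, and no taper improves either order. For $N_w=1$ and $s=1/4$, the factor $M^2/\sqrt B$ becomes $M^2\log(2+B)/B$. The ramp needs no extra communication or stored models. Under (9), every visit of every client has total weight exactly $1/N_w$, so these weights are also balanced for all $M,B,N_w$.

The bounds also show what overlap cannot do. Both $\Lambda_{\rm unif}/s$ and $\Lambda_{\rm ramp}/s$ have minimum order $\Pi$, attained at $s\asymp1/\Pi$. Overlap thus leaves the best-tuned worst-case global rate unchanged. It determines the price of the larger steps favored by (2).

When $B\asymp M$, uniform weights pay a factor $\sqrt\Pi$ at $s=1/4$. The ramp pays only $O(\log\Pi)$ throughout $1/\Pi\le s\le1/4$, while the bound (2) improves by a factor of order $\Pi$ across this range.

## 5 CONCLUSION

We determined how much overlapping windows protect FedAvg from forgetting. At a constant normalized step size, the gain is $\sqrt h$ under uniform weights and $h/\log h$ under the best fixed weights.

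Our assumptions differ from those of Anonymous (2027): we require convexity, and we drop balance, bounded heterogeneity and the period-dependent step-size limit. We do not claim that the $F^*$ term in (5) is sharp. Windows covering most clients, non-convex losses and last-iterate upper bounds without the PL condition are left open.

## A PRELIMINARIES

Write $\bar\eta=\eta\tau=s/L$, and define

$$k_{\rm unif}=\frac{\sqrt{1+sh}}s,\qquad k_{\rm ramp}=\frac{1+sh}{s\log(2+sh)}.$$

Let $k_*$ denote whichever is under discussion, so that $\Lambda=1+s\Pi^2/k_*$. In both cases $1/s\le k_*\le2(1/s+\Pi)$. Since $x^2/(1+x)\ge x-1$ for $x\ge0$, it follows that

$$\tfrac12(1+s\Pi)\le\Lambda\le1+(s\Pi)^2.\tag{11}$$

A nonnegative $L$-smooth function $f$ satisfies $\|\nabla f\|^2\le2Lf$. Smoothness and Young's inequality then give

$$f(x)\le2f(y)+L\|x-y\|^2.\tag{12}$$

**Lemma A.1 (One round).** *Under Assumptions 1–2, if $z$ is determined by the history before round $t$, then*

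$$\mathbb E\|w^{(t+1)}-z\|^2\le\mathbb E\|w^{(t)}-z\|^2+2\bar\eta\,\mathbb Ef_t(z)-\frac{\bar\eta}4e_t .$$

*Proof.* Condition on that history, and let $y_0=w^{(t)},y_1,\dots,y_\tau$ be the local iterates of client $m$. Convexity, the self-bounding inequality for the mini-batch loss, and $2\eta^2L\le\eta$ give

$$\mathbb E\|y_{l+1}-z\|^2\le\mathbb E\|y_l-z\|^2+2\eta F_m(z)-\eta\,\mathbb EF_m(y_l).\tag{13}$$

Taking $z=y_0$ shows that $\mathbb E\|y_l-y_0\|^2\le2\bar\eta F_m(y_0)$. By (12),

$$F_m(y_0)\le2\,\mathbb EF_m(y_l)+2sF_m(y_0),$$

so $\mathbb EF_m(y_l)\ge F_m(y_0)/4$. Now sum (13) over $l$ for general $z$, and apply convexity of the squared norm to (1). □

**Lemma A.2 (Coverage).** *For the uniform taper and the ramp, and for every $t$,*

$$\frac\Pi2F\le\sum_{i<K}f_{t+i}\le6\Pi F.$$

*Proof.* The visits of a client consist of the integers in half-open time intervals of length $h\le\Pi$, with endpoints spaced by $\Pi$. Any $K$ consecutive rounds contain a complete visit and meet at most three visits.

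Under uniform weights, a visit lasts $\lfloor h\rfloor$ or $\lceil h\rceil$ rounds, so its total weight lies in $[1/(2N_w),2/N_w]$. Under (9), a visit passes through each age once, so its total weight is $1/N_w$. The claim follows from $F_m\ge0$. □

## B PROOF OF THE UPPER BOUNDS

### B.1 Admissible block lengths

Call an integer $k\ge1$ *admissible* if

$$\sum_m\big(\pi_{t+i}(m)-2\pi_t(m)\big)_+\le\frac1{2sk}\qquad\text{for all }t\text{ and }0\le i<k.\tag{14}$$

Under uniform weights, only clients that arrive after round $t$ contribute. Their total weight is at most $\min\{1,k/h\}$. Hence

$$k=\Big\lfloor\max\big\{1/(2s),\sqrt{h/(2s)}\big\}\Big\rfloor\asymp k_{\rm unif}$$

is admissible. This also covers the ramp when $sh<16$, since then $k_{\rm ramp}\asymp k_{\rm unif}$.

For (9), use the $k\asymp k_{\rm ramp}$ in its definition. A client of age at least $i$ in round $t+i$ has at most doubled its weight since round $t$, so it contributes nothing to (14). At least $h_0/2$ ages have unnormalized weight 1. The ages below $k$ therefore have total weight at most

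$$\frac{4k}{h_0}\,2^{-h_0/(2k)}\le\frac1{(2+sh)^2}\le\frac1{2sk}.$$

Thus this $k$ is admissible too.

### B.2 Displacement within a block

Let $D_{t,i}=\mathbb E\|w^{(t+i)}-w^{(t)}\|^2$. For $i<k$, put $\nu_m=(\pi_{t+i}(m)-2\pi_t(m))_+$. Since $\nu_m\le\pi_{t+i}(m)$, inequalities (12) and (14) give

$$\begin{aligned}f_{t+i}(w^{(t)})&\le2f_t(w^{(t)})+\sum_m\nu_mF_m(w^{(t)})\\&\le2f_t(w^{(t)})+2f_{t+i}(w^{(t+i)})+\frac L{2sk}\|w^{(t+i)}-w^{(t)}\|^2.\end{aligned}$$

Apply Lemma A.1 in round $t+i$ with $z=w^{(t)}$:

$$D_{t,i+1}\le(1+1/k)D_{t,i}+4\bar\eta(e_t+e_{t+i}).$$

Since $(1+1/k)^k\le3$, we obtain

$$D_{t,i}\le12\bar\eta\sum_{j<i}(e_t+e_{t+j})\qquad(i\le k).\tag{15}$$

### B.3 Proof of Theorems 3.1 and 4.1

Let $\mathcal E=\sum_{t<T+K}e_t$. If $i\le k$ and $o+i\le K$ for an offset $o\ge0$, then (15) gives $\sum_{t<T}D_{t+o,i}\le24\bar\eta\,i\,\mathcal E$.

Split any lag $i<K$ into at most $1+K/k$ blocks of length at most $k$. Cauchy–Schwarz yields

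$$\sum_{t<T}D_{t,i}\le24\bar\eta K(1+K/k)\,\mathcal E.$$

By Lemma A.2 and (12),

$$\frac\Pi2\,\mathbb EF(w^{(t)})\le\sum_{i<K}\big(2e_{t+i}+LD_{t,i}\big).$$

Summing over $t<T$ and using $K\le3\Pi$ gives

$$\sum_{t<T}\mathbb EF(w^{(t)})\le C\big(1+s\Pi+s\Pi^2/k\big)\mathcal E.$$

Together with $k\asymp k_*$ and (11), this proves (4).

Next, telescope Lemma A.1 with $z$ the minimizer nearest to $w^{(0)}$. Lemma A.2 gives

$$\mathcal E\le4R^2/\bar\eta+8(3T+12\Pi)F^*,$$

which proves (5).

Finally, suppose Assumptions 3–4 hold, and let $\delta_t=\mathbb E\operatorname{dist}^2(w^{(t)},\mathcal W^*)$. Every $f_t$ vanishes on $\mathcal W^*$, so Lemma A.1 shows that $\delta_t$ is nonincreasing. The PL condition implies $F-F^*\ge\frac\mu2\operatorname{dist}^2(\cdot,\mathcal W^*)$ (Karimi et al., 2016, Theorem 2). Hence (5) gives

$$\delta_T\le\frac{C\Lambda}{\mu\bar\eta T}\,\delta_0.$$

The argument applies from any starting round, conditionally on the past. Thus $\delta_t$ halves every $\lceil2C\Lambda/(\mu\bar\eta)\rceil$ rounds, which proves (6). □

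## C TECHNICAL LEMMAS FOR THE LOWER BOUNDS

### C.1 A curve with detours at every scale

Let $n\ge64$ be a power of two and let $0<\varepsilon\le1/n$. We work on the circle $\mathbb R/n\mathbb Z$.

Let $I$ range over the $n-1$ dyadic subintervals of $[0,n]$ of length at least 2. Call $[0,n]$ the *root*. The tent function $\chi_I$ equals the distance to the endpoints of $I$ on $I$, and zero elsewhere. Define

$$\lambda_I=|I|^{-1/4}+\frac{|I|}n,\qquad p(u)=\Big(1,\ \big(\varepsilon\lambda_I\chi_I(u)\big)_I\Big)\in\mathbb R^n .$$

The sum of $\lambda_I$ over one interval of each length is less than 8. Thus $p$ is $8\varepsilon$-Lipschitz. Also $\|p(u)\|\ge1$.

Let $\mathcal V$ be the space of continuous functions on the circle that are affine between consecutive integers. Each $\phi\in\mathcal V$ equals $\langle g(\phi),p(\cdot)\rangle$ for a unique vector $g(\phi)$. Its coordinates are

$$g(\phi)_0=\phi(0),\qquad g(\phi)_I=\frac{c_I}{\varepsilon\lambda_I},\qquad c_I=\frac{2\phi(\operatorname{mid}I)-\phi(\min I)-\phi(\max I)}{|I|}.$$

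For a closed arc $J$, let $Q_J$ be the orthogonal projector onto $\{p(j):j\in J\cap\mathbb Z\}^\perp$. Enlarging $J\cap\mathbb Z$ decreases $Q_J$. Moreover,

$$|\langle x,g(\phi)\rangle|\le\|g(\phi)\|\,\|Q_Jx\|\qquad\text{if }\phi\text{ vanishes on }J.\tag{16}$$

Let $v(\phi)$ be the sum of the absolute jumps of the slope of $\phi$ around the circle. The slope has mean zero, so $\phi$ is $v(\phi)$-Lipschitz.

**Lemma C.1 (Localized functions).** *If $\phi\in\mathcal V$ is supported in an arc of length $a$, with $1\le a<n$, then $\|g(\phi)\|\le Cv(\phi)a^{1/4}/\varepsilon$.*

*Proof.* Write $v=v(\phi)$, so that $|\phi|\le va$. The coefficient $c_I$ is half the difference between the mean slopes on the two halves of $I$. Therefore $\sum_{|I|=\sigma}|c_I|\le v$ for every dyadic length $\sigma$.

For $\sigma>a$, at most two of these coefficients are nonzero, and each is at most $4va/\sigma$ in absolute value. Since $\lambda_I^{-2}\le|I|^{1/2}$,

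$$\sum_I\frac{c_I^2}{\lambda_I^2}\le v^2\sum_{\sigma\le a}\sigma^{1/2}+32v^2a^2\sum_{\sigma>a}\sigma^{-3/2}\le Cv^2a^{1/2}.$$

Finally, $|\phi(0)|\le vn\le v/\varepsilon$. □

### C.2 Overlapping spans meet stably in a line

**Lemma C.2 (Stable intersection).** *Let $N$ be a power of two with $4\le N\le n/4$, and let $j$ be an integer. For integers $r\ge0$, put $U_r=[j-N,j+r]$ and $U'_r=[j-r,j+N]$. Define*

$$Z_j=\sum_{0\le r\le N/8}\big(Q_{U_r}+Q_{U'_r}\big).$$

*Then $x^\top Z_jx\ge c\operatorname{dist}^2(x,\mathbb Rp(j))$ for all $x$.*

*Proof.* Let $D^2=x^\top Z_jx$, and fix a unit vector $g\perp p(j)$. We must show that $|\langle x,g\rangle|\le CD$.

*Step 1: tents on one side of $j$.* Consider a non-root $I$ with $\chi_I(j)=0$. Its interior has length at most $n/2$ and avoids $j$. Since $2N\le n/2$, the tent $\chi_I$ vanishes on $U_0$ or on $U'_0$. Split these coordinates of $g$ into two groups accordingly. By (16), each group contributes at most $D$.

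The remaining coordinates define a function $\psi\in\mathcal V$ with $\psi(j)=0$ and $\|g(\psi)\|\le1$. It involves at most one tent of each length, so $v(\psi)\le32\varepsilon$.

*Step 2: decomposition by distance from $j$.* For $r=1,2,4,\dots,N$, define $\psi_r\in\mathcal V$ as follows. It is zero on $[j-r,j+r]$, equals $\psi$ outside $(j-2r,j+2r)$, and is affine on the two remaining arcs. The new slopes are at most $64\varepsilon$ in absolute value, so $v(\psi_r)\le C\varepsilon$. We have

$$\psi=(\psi-\psi_1)+\sum_{r=1,2,4,\dots,N/2}(\psi_r-\psi_{2r})+\psi_N .$$

The difference $\psi_r-\psi_{2r}$ is a sum of two pieces, supported in $[j+r,j+4r]$ and $[j-4r,j-r]$. Each piece has slope variation at most $C\varepsilon$. By Lemma C.1, its coefficient vector has norm at most $Cr^{1/4}$.

*Step 3: summation over scales.* The first piece vanishes on $U_{r'}$ for every $r'\le r$. At least $r/8$ of these arcs occur in $Z_j$, so one satisfies $\|Q_{U_{r'}}x\|\le D\sqrt{8/r}$. By (16), the piece contributes at most $Cr^{-1/4}D$. The second piece is treated in the same way using the arcs $U'_{r'}$. The sum over dyadic $r$ is at most $CD$.

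The function $\psi-\psi_1$ splits into pieces supported in $[j,j+2]$ and $[j-2,j]$. They vanish on $U_0$ and $U'_0$, respectively, and contribute at most $CD$.

Finally, the preceding norm bounds give $\|g(\psi_N)\|\le CN^{1/4}$. This function vanishes on every arc occurring in $Z_j$, so it contributes at most $CN^{-1/4}D$. □

### C.3 Global curvature

**Lemma C.3 (Strong convexity).** *Let $M\ge16$. Let $J_0,\dots,J_{M-1}$ be equally spaced translates around the circle of an arc of length at most $n/8$. Then*

$$\frac1M\sum_mQ_{J_m}\succeq c(\varepsilon n)^2\,\mathrm{Id}.$$

*Proof.* Put $D^2=\frac1M\sum_m\|Q_{J_m}x\|^2$. Any open half-circle is avoided by a fraction at least $3/8-1/M\ge1/4$ of the arcs.

If $\chi_I$ vanishes on $J_m$, the $I$-th coordinate vector lies in the range of $Q_{J_m}$. These vectors are orthonormal, so

$$\sum_{I\ne\rm root}x_I^2\le4D^2.$$

For $a=0,1,2,3$, let $\zeta_a$ equal 1 at $an/4$, vanish at the other multiples of $n/4$, and be affine in between. Its expansion uses only the constant and the three longest tents. For those tents, $|c_I|\le4/n$ and $\lambda_I\ge1/2$. Hence $\|g(\zeta_a)\|\le C/(\varepsilon n)$.

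Each $\zeta_a$ vanishes outside an open half-circle, so (16) gives $|\langle x,g(\zeta_a)\rangle|\le CD/(\varepsilon n)$. The identities

$$1=\sum_a\zeta_a,\qquad\chi_{\rm root}=\frac n4(\zeta_1+2\zeta_2+\zeta_3)$$

then give $|x_0|\le CD/(\varepsilon n)$ and $|x_{\rm root}|\le CD$. Since $\varepsilon n\le1$, the lemma follows. □

### C.4 Tracking a slowly turning line

**Lemma C.4 (Tracking).** *Let $0<\beta\le1$ and $0<\theta\le1/30$. Suppose symmetric matrices $0\preceq A_t\preceq\mathrm{Id}$ and unit vectors $q_t$ satisfy, for all $t$ and $x$,*

$$\|q_{t+1}-q_t\|\le\theta\beta,\qquad q_t^\top A_tq_t\le\theta^2\beta,\qquad x^\top A_tx\ge\beta\big(\operatorname{dist}^2(x,\mathbb Rq_t)-\theta^2\|x\|^2\big).$$

*If $x_0=q_0$ and $x_{t+1}=(\mathrm{Id}-A_t)x_t$, then $\|x_t\|^2\ge(1-50\theta^2\beta)^t$.*

*Proof.* Define

$$\Phi_q(x)=\|x\|^2-2\operatorname{dist}^2(x,\mathbb Rq)=2\langle x,q\rangle^2-\|x\|^2.$$

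Set $q_{-1}=q_0$ and $\Psi_t=\Phi_{q_{t-1}}(x_t)$. Let $\delta$ and $\delta'$ be the distances from $x_t$ to $\mathbb Rq_t$ and $\mathbb Rq_{t-1}$. Since $|\delta-\delta'|\le\theta\beta\|x_t\|$,

$$\Phi_{q_t}(x_t)\ge\Psi_t-4\theta\beta\delta\|x_t\|\ge\Psi_t-\frac{\beta\delta^2}4-16\theta^2\beta\|x_t\|^2.$$

Let $E=x_t^\top A_tx_t$. Then $\|x_{t+1}\|^2\le\|x_t\|^2-E$ and $|q_t^\top A_tx_t|\le\theta\sqrt{\beta E}$. Therefore

$$\Psi_{t+1}\ge\Phi_{q_t}(x_t)+E-4\theta\|x_t\|\sqrt{\beta E}\ge\Phi_{q_t}(x_t)+\frac E2-8\theta^2\beta\|x_t\|^2.$$

Combining these inequalities with the assumed lower bound on $E$ gives

$$\Psi_{t+1}\ge\Psi_t+\frac{\beta\delta^2}4-25\theta^2\beta\|x_t\|^2.$$

Also $\|x_t\|^2=\Psi_t+2\delta'^2\le\Psi_t+4\delta^2+4\theta^2\|x_t\|^2$, so $\|x_t\|^2\le2\Psi_t+8\delta^2$. Since $200\theta^2\le1/4$, we obtain $\Psi_{t+1}\ge(1-50\theta^2\beta)\Psi_t$. The claim follows from $\Psi_0=1$ and $\|x_t\|^2\ge\Psi_t$. □

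## D PROOF OF THE LOWER BOUNDS

### D.1 Reduction to three matrix properties

Take $k_*=k_{\rm unif}$ for Theorem 3.2 and $k_*=k_{\rm ramp}$ for Theorem 4.2.

Suppose first that $\Pi<256k_*$. Then $sh\le s\Pi<256sk_*$. In both cases $sk_*$ is a sublinear function of $sh$, so $sh\le C$ and hence $s\Pi\le C$. By (11), $\Lambda\le C$. The losses $F_m(w)=\frac\mu2\|w\|^2$ now prove (7), because $(1-\eta\mu)^{2\tau t}\ge e^{-4\mu\bar\eta t}$.

Otherwise, choose a power of two $n\ge64$ such that the real number $k=\Pi/n$ lies in $[2k_*,4k_*)$. Put

$$X_m=\frac{nm}M,\qquad b=\frac{nB}M=\frac hk\le\frac n{16},\qquad d_i=\frac{ni}M\in[0,b).$$

In round $t$, write $u=t/k$ and let $j$ be an integer nearest to $u$. The client at position $i$ has $X_m=u+d_i$ on the circle.

Let $N$ be the least power of two that is at least $b+3$. Then $4\le N<2b+6\le n/4$, so Lemma C.2 applies.

In D.2 and D.3 we construct symmetric matrices $G_m$ and a number $\rho\asymp1/(sk)$ with the following properties. Here $\bar G_t=\sum_m\pi_t(m)G_m$.

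- **(G1)** $\bar G_t\succeq\rho Z_j$ for every $t$.
- **(G2)** $p(u)^\top\bar G_t\,p(u)\le C\rho\varepsilon^2$ for every $t$.
- **(G3)** $\frac12Q_{[X_m-b-2,\,X_m+2]}\preceq G_m\preceq\mathrm{Id}$ for every $m$.

We first show that these properties imply (7). Give client $m$ a single sample with loss $\frac12w^\top H_mw$, where

$$H_m=\frac1\eta\Big[\mathrm{Id}-\Big(\mathrm{Id}-\frac s2G_m\Big)^{1/\tau}\Big].$$

For $0\le a\le1/2$, we have $a/\tau\le1-(1-a)^{1/\tau}\le2a/\tau$. Thus $\frac L2G_m\preceq H_m\preceq LG_m$, and Assumptions 1 and 3 hold with $w^*=0$.

Since $b+4\le n/8$, property (G3) and Lemma C.3 show that $F$ is $c_1L(\varepsilon n)^2$-strongly convex for a universal $c_1>0$. Choose

$$\varepsilon=\frac1n\sqrt{\frac\mu{c_1L}}.$$

The $\tau$ local steps multiply the model by $\mathrm{Id}-\frac s2G_m$. By the independence of $\varrho^{(t)}$,

$$\mathbb Ew^{(t+1)}=(\mathrm{Id}-A_t)\,\mathbb Ew^{(t)},\qquad A_t=\frac s2\bar G_t .$$

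Let $q_t=p(u)/\|p(u)\|$ and $w^{(0)}=Rq_0$. Normalization is 1-Lipschitz on vectors of norm at least 1. Hence $\|q_{t+1}-q_t\|\le8\varepsilon/k$, and $q_t$ is within $4\varepsilon$ of $p(j)/\|p(j)\|$.

Properties (G1)–(G2) and Lemma C.2 give

$$x^\top A_tx\ge\frac ck\big(\operatorname{dist}^2(x,\mathbb Rq_t)-32\varepsilon^2\|x\|^2\big),\qquad q_t^\top A_tq_t\le\frac{C\varepsilon^2}k.$$

Lemma C.4 therefore applies with $\beta=c/k$ and $\theta=C\varepsilon$. The requirements $\varepsilon\le1/n$ and $\theta\le1/30$ hold when $\mu/L$ is below a universal constant. By Jensen's inequality,

$$\mathbb E\|w^{(t)}\|^2\ge R^2e^{-C\varepsilon^2t/k}\ge R^2\exp\Big(-\frac{C\mu st}{L\cdot s\Pi^2/k}\Big).$$

Finally, $s\Pi^2/k=skn^2\ge1$, so $s\Pi^2/k\asymp\Lambda$. This proves (7).

### D.2 Arbitrary tapers: proof of Theorem 4.2

For $l=0,\dots,\lfloor b\rfloor$, let $W_l$ be the total weight of positions with $d_i\in[l,l+1)$. Let $W'_l$ be the total weight of positions with $b-d_i\in[l,l+1)$. Choose $a$ maximizing $2^{-l}W_l$ and $a'$ maximizing $2^{-l}W'_l$. Since the weights sum to one,

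$$W_l\le2^{l-a}W_a,\qquad W_a\ge2^{-b-1}.\tag{17}$$

The same bounds hold for $W'$ and $a'$. With $X=X_m$ and $\rho=c_0/(sk)$, define

$$G_m=\frac12Q_{[X-b-2,\,X+2]}+\rho\sum_{0\le r\le N/8}\left(\frac{Q_{[X-b-2,\ X-a-1+r]}}{W_a}+\frac{Q_{[X-b+a'+1-r,\ X+2]}}{W'_{a'}}\right).$$

Every arc here has length at least 1.

*Verification of (G3).* Let $\kappa=\log(2+sh)$. Then $b\le\kappa/2$, $N\le\kappa+6$ and $sk\ge(1+sh)/\kappa$. By (17), the second term of $G_m$ has norm at most

$$Cc_0\,\frac{\kappa(\kappa+6)\sqrt{2+sh}}{1+sh}\le Cc_0.$$

Fix a universal $c_0>0$ that makes this at most $1/2$.

*Verification of (G1).* Consider a client with $d_i\in[a,a+1)$. The $r$-th arc in its first family starts at or after $j-N$ and ends before $u+r\le j+r+\frac12$. Its integers therefore lie in $U_r$. These clients have total weight $W_a$, so they contribute at least $\rho\sum_rQ_{U_r}$ to $\bar G_t$.

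In the same way, the second family of the clients with $b-d_i\in[a',a'+1)$ contributes at least $\rho\sum_rQ_{U'_r}$.

*Verification of (G2).* The vector $p(u)$ is a convex combination of $p(\lfloor u\rfloor)$ and $p(\lceil u\rceil)$. The first term of $G_m$ thus annihilates $p(u)$ for every available client.

Let $d_i\in[l,l+1)$ and put $z=a+2-l-r$. The $r$-th arc $J$ of the first family starts before $u-2$ and ends at or after $u-z+1$. If $z\le0$, then $Q_Jp(u)=0$. Otherwise, $J$ contains an integer within distance $z$ of $u$, so $\|Q_Jp(u)\|\le8\varepsilon z$.

By (17), the first family contributes at most

$$64\rho\varepsilon^2\sum_{l\le a+1}2^{l-a}(a+2-l)^3\le C\rho\varepsilon^2.$$

The second family is symmetric. □

### D.3 Uniform weights: proof of Theorem 3.2

If $sh<100$, then $\Lambda_{\rm unif}\asymp\Lambda_{\rm ramp}$ and Theorem 4.2 applies. Assume $sh\ge100$. Then $b\ge2$ and $b\asymp sk$. Define

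$$G_m=Q_{[X_m-b,\,X_m]},\qquad\rho=\frac1{8b}.$$

Property (G3) is immediate.

*Verification of (G1).* Let $0\le r\le N/8$. Then $r+\frac12\le b$, because $N<2b+6$ and $b\ge2$. If $d_i\in(r,r+\frac12)$, the integers in the client's arc lie in $U_r$. If $b-d_i\in(r,r+\frac12)$, they lie in $U'_r$.

The points $d_i$ have spacing $n/M=1/(kN_w)\le1/8$. Each of these intervals therefore contains at least $M/(4n)$ positions, with total weight at least $1/(4b)$. Each position is used at most twice. Hence $\bar G_t\succeq\rho Z_j$.

*Verification of (G2).* If $1\le d_i\le b-1$, the client's arc contains $\lfloor u\rfloor$ and $\lceil u\rceil$, so $G_mp(u)=0$. The other positions have total weight at most $C/b$. Their arcs contain an integer within distance 1 of $u$, so $\|G_mp(u)\|\le8\varepsilon$. Thus

$$p(u)^\top\bar G_t\,p(u)\le C\varepsilon^2/b\le C\rho\varepsilon^2.$$

The reduction in D.1 completes the proof. □
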